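# FIRST-ORDER GAINS OVER THE KAPLAN-MEIER ESTIMATOR FOR LIFETIMES WITH AN ANALYTIC HAZARD

Claude

*Autonomous unpublished manuscript*

**Summary**

At a fixed time, smoothing usually improves the Kaplan-Meier estimator only at second order. We show that over the range of the data the gain can be of first order, and we determine it. Lifetimes are assumed to have a Weibull-type or lognormal-type tail, with a hazard that is analytic in a sector near infinity. The censoring tail is a power of the lifetime tail, up to a regularly varying factor. The local minimax efficiency of the Kaplan-Meier estimator is then below one at every fixed positive fraction of the observed range, and zero beyond an explicit fraction. In mean integrated squared error (MISE), it is one if less than half of the tail is censored and zero if more than half is. If the two laws coincide and the sector is a half-plane, it is $4/\pi^2$ for exponential and $(\log 2)/\pi$ for lognormal lifetimes. One estimator, which needs only the angle of the sector, attains the optimal constants and rate exponents. With finitely many derivatives in place of analyticity, the Kaplan-Meier estimator attains the optimal ones.

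*Keywords and phrases:* Censoring, Minimax Efficiency, Smoothing, Extrapolation

*AMS Classification:* 62N02, 62G05, 62G20

## 1 Introduction

The estimator of Kaplan and Meier [16] (KME) is asymptotically efficient at each fixed time, so the theory of smoothing has concentrated on second-order terms. For complete data, Reiss [19] computed the gain of kernel estimators, and Golubev and Levit [12, 13] found the best possible gains. Even for analytic distributions the relative gain is only of order $1/\log n$. Berg and Politis [3] and Chacón et al. [6] obtain first-order gains, but for band-limited distributions. Belitser [2] treats efficient estimation of an analytic density at a fixed point under censoring.

Berg and Suaray [4] smoothed the two subsurvival functions in Peterson's representation [18] of the KME. In their simulations this more than halved the MISE, and they left the mean squared error theory open. Their criterion carries no weight function, and their lifetimes and censoring times have the same lognormal law. Half of the tail is therefore censored, which is exactly where the $\sqrt n$ theory of the KME on the whole line ends [10, 7]. The MISE over the half-line is then governed by times that grow with $n$, where fixed-time efficiency says nothing. This raises the question of how much smoothing can gain over the whole range of the data.

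We answer it for Weibull-type and lognormal-type tails with an analytic hazard and a comparable censoring tail. We find the exact efficiency of the KME at each fraction of the observed range, and the optimal error exponent at each multiple of it. Integration gives a phase transition at 50% censoring. For example, take exponential lifetimes and censoring times, a censored fraction $q>1/2$, and alternatives analytic in a half-plane. The MISE of the KME is $n^{-2(1-q)+o(1)}$, whereas the minimax MISE is

$$n^{-\frac2\pi\arccos(2q-1)+o(1)}.$$

Extreme value methods also borrow from earlier data, by fitting an approximating parametric tail [14]. Our approach is closer to the deterministic extrapolation theory of Demanet and Townsend [8] and Batenkov et al. [1]. It uses potential theory with an external field [21], the link between estimation and optimal recovery [9], and a rescaling to band-limited functions familiar from orthogonal polynomials [17]. To our knowledge, the efficiencies and exponents below are new. The pointwise results also cover complete data.

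Section 2 gives the assumptions. The estimator and the pointwise theorem are in Section 3, and the MISE is treated in Section 4. Section 5 works out examples, including the design of [4]. Proofs are in the Appendix.

## 2 Notation and Preliminaries

The lifetimes $X_i$ are i.i.d. with survival function $S$, hazard $\lambda$ and cumulative hazard $\Lambda$. The censoring times $Y_i$ are i.i.d., independent of the lifetimes, with continuous survival function $H$; we allow $H\equiv1$. We observe $Z_i=\min(X_i,Y_i)$ and $\Delta_i=1_{[X_i\le Y_i]}$ for $i\le n$. Put $G_i(x)=P(Z\ge x,\Delta=i)$ and $G=G_0+G_1=SH$, with empirical versions $G_{i,n}$ and $G_n$. The KME $\hat S_n$ is set to zero from $Z_{(n)}$ onward.

Let $m(t)=e^t\lambda(e^t)$ be the hazard of $\log X$. For a given $a>0$ we assume:

**(S1)** $x\lambda(x)$ is regularly varying at infinity with index $\rho\ge0$, and $\liminf_{t\to\infty}m(t)/t>0$.

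**(S2)** For some $t_0$, $m$ extends holomorphically to $\Omega=\{\operatorname{Re}z>t_0,\ |\operatorname{Im}z|<a\}$, where $|m(z)|\le Cm(\operatorname{Re}z)$.

**(C)** $H=S^\theta L$, where $\theta\ge0$ and $L$ is regularly varying. We write its index as $1-r$.

In the original time scale, $\Omega$ is the far part of a sector of half-angle $a$. We take $t_0$ so large that $m$ is continuous and at least 2 on $[t_0,\infty)$. No smoothness is required before $t_0$. The censored fraction of the tail, $\lim_{x\to\infty}P(\Delta=0\mid Z>x)$, is $q=\theta/(1+\theta)$.

Define $x_n$ by $nG(x_n)=1$, so that $Z_{(n)}/x_n\to1$ in probability, and put

$$\ell=\log n,\qquad \kappa=\frac{1+\theta}{2}\,x_n\lambda(x_n),\qquad v_n(x)=\frac{S(x)^2}{(1+\theta)\,nG(x)}.$$

If $\rho>0$ then $2\kappa\sim\rho\log n$. For the lognormal law, $\kappa\asymp\sqrt{\log n}$.

Risks are maximized over a shrinking neighborhood of $S$, with $H$ fixed. Let $S_g$ have log-time hazard $m+g$, and let $\mathcal N_n$ consist of those $S_g$ for which

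$$|g|\le m/\ell,\qquad \int|g|\le1/\ell,\qquad g\text{ extends holomorphically to }\Omega\text{ with }|g|\le1/\ell. \tag{2.1}$$

For an estimator $T_n$, write

$$\mathrm{MSE}(T_n,x)=\sup_{\mathcal N_n}E_g\{T_n(x)-S_g(x)\}^2,\qquad \mathrm{MISE}(T_n)=\sup_{\mathcal N_n}E_g\int_0^\infty(T_n-S_g)^2dx.$$

Their infima over all estimators, including those that know $S$ and $H$, are $\mathrm{MSE}^*(x)$ and $\mathrm{MISE}^*$.

## 3 Estimating the Survival Function

### 3.1 Peterson's Quotient as an Integral Equation

With a common bandwidth in numerator and denominator, the smoothed Peterson quotient $\breve\lambda$ solves

$$\breve\lambda(x)\int K_h(x-y)G_n(y)\,dy=-\int K_h(x-y)\,dG_{1,n}(y).$$

We move the unknown hazard inside the integral. The kernel then need not shrink, and it can carry information from early times to late ones.

Let $R(t)=nG_n(e^t)$, and let $N$ count the uncensored log-times. For large $n$ put

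$$T=\lceil\log Z_{(n-\lceil\ell^3\rceil)}\rceil+1,\qquad A=\log\log\ell,\qquad I=[T-A,T].$$

Let $\mathcal D=\{|\operatorname{Re}z-T|<A+1,\ |\operatorname{Im}z|<a\}$. Let $\mathcal B$ be the real Hilbert space of functions holomorphic on $\mathcal D$ and real on the real axis, with $\|g\|^2=\iint_{\mathcal D}|g|^2<\infty$. For a weight $w>0$, let $\mathrm{Fit}(w)$ minimize

$$\int_Ig^2wR\,dt-2\int_Igw\,dN+\ell^{-4}\|g\|^2$$

over $\mathcal B$. This is a penalized form of the least squares contrast for intensities [20]. If $K$ is the reproducing kernel of $\mathcal B$, the minimizer solves

$$\int_IK(t,y)g(y)w(y)R(y)\,dy+\ell^{-4}g(t)=\int_IK(t,y)w(y)\,dN(y).$$

Put $\bar m=\mathrm{Fit}(1)$ and $\tilde m=\mathrm{Fit}(1/\max(\bar m,1))$. Our estimator is

$$\tilde S_n(x)=\hat S_n(e^{T-A})\exp\Big\{-\int_{T-A}^{\log x}\max(\tilde m,0)\,dt\Big\},\qquad |\log x-T|\le A.$$

It equals $\hat S_n$ to the left of this range and zero to the right. It depends only on the data and on $a$.

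### 3.2 The Efficiency Profile

Let $\phi(s)=\int_0^se^{\rho y}dy$, $\alpha=\rho a/\pi$ and $c_\alpha=\int_0^1\tau^{\alpha-1/2}(1-\tau)^{-1/2}d\tau$. The critical fraction $u_*=e^{s_*}\in(0,1)$ is

$$u_*=(c_\alpha/\pi)^{1/\rho}\quad(\rho>0),\qquad u_*=4^{-a/\pi}\quad(\rho=0).$$

Put

$$J(s)=\frac1{c_\alpha}\left|\int_1^{\exp\{\pi(s_*-s)/a\}}\frac{\tau^{\alpha-1/2}}{\sqrt{|\tau-1|}}\,d\tau\right|,$$

and define

$$\mathcal E(u)=1_{[u<u_*]}\,\frac2\pi\arctan J(\log u),\qquad U(s)=\phi(s)-1_{[s>s_*]}\int_{s_*}^se^{\rho y}J(y)\,dy.$$

The function $\mathcal E$ decreases strictly from 1 to 0 on $(0,u_*)$. Lemma A.2 shows that $U$ is negative and increasing.

**Theorem 1.** *Let (S1), (S2) and (C) hold.*

*(a) For each $u\in(0,1)$, $\mathrm{MSE}(\hat S_n,ux_n)\sim v_n(ux_n)$ and*

$$\lim\frac{\mathrm{MSE}^*(ux_n)}{\mathrm{MSE}(\hat S_n,ux_n)}=\lim\frac{\mathrm{MSE}(\tilde S_n,ux_n)}{\mathrm{MSE}(\hat S_n,ux_n)}=\mathcal E(u).$$

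*(b) For each $u>0$, both $\mathrm{MSE}^*(ux_n)$ and $\mathrm{MSE}(\tilde S_n,ux_n)$ equal*

$$S(ux_n)^2\exp\{2\kappa U(\log u)+o(\kappa)\}.$$

*Remark 1.* Since $U<0$, the relative error of $\tilde S_n$ tends to zero even at a fixed multiple of the observed range. No bandwidth sequence has to be selected. Lemma A.5 shows that the integral equation acts locally as a low-pass filter whose cutoff adjusts itself to the optimal value.

## 4 The Minimax MISE

The amount of censoring decides which part of this profile dominates the integrated risk.

**Theorem 2.** *Let (S1), (S2) and (C) hold, and let $M_n$ denote either $\mathrm{MISE}^*$ or $\mathrm{MISE}(\tilde S_n)$.*

*(a) If $\int_0^\infty S/H\,dx<\infty$, in particular if $q<1/2$, then $nM_n$ and $n\,\mathrm{MISE}(\hat S_n)$ have the same finite positive limit.*

*(b) If $q=1/2$ and $r>0$, then $\mathrm{MISE}(\hat S_n)\sim x_nS(x_n)^2/(2r)$ and*

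$$\frac{M_n}{\mathrm{MISE}(\hat S_n)}\to\int_0^{u_*}\mathcal E(u)\,ru^{r-1}du\in(0,1).$$

*(c) If $q>1/2$, then $\mathrm{MISE}(\hat S_n)=x_nS(x_n)^2e^{o(\kappa)}$ and*

$$\frac{M_n}{\mathrm{MISE}(\hat S_n)}=e^{2\kappa\gamma+o(\kappa)},\qquad \gamma=\max_s\{U(s)-2(1-q)\phi(s)\}<0.$$

*If also $\rho>0$, then $M_n=n^{-2(1-q)+\rho\gamma+o(1)}$.*

The only case left out is $q=1/2$, $r=0$ with a divergent integral. The lower bounds for the KME come from times before $Z_{(n)}$, so no other convention for its tail would remove its inefficiency.

Analyticity cannot be replaced by any finite amount of smoothness.

**Theorem 3.** *Under the same assumptions, fix an integer $d$ and replace the last condition of (2.1) by $|g^{(j)}|\le1/\ell$ on $(t_0,\infty)$ for $0\le j\le d$. Then $\mathrm{MSE}^*(ux_n)\sim\mathrm{MSE}(\hat S_n,ux_n)$ for each $u\in(0,1)$. The ratio $\mathrm{MISE}^*/\mathrm{MISE}(\hat S_n)$ tends to one in cases (a) and (b) of Theorem 2, and is $e^{o(\kappa)}$ in case (c).*

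## 5 Examples

Weibull laws of shape $\rho$ satisfy (S1) and (S2) for every $a$. So do lognormal laws, with $\rho=0$, by the complex asymptotics of Mills' ratio. Gamma laws satisfy them with $\rho=1$ and $a<3\pi/2$. Condition (C) holds for two lognormal laws, two gamma laws, or two Weibull laws of equal shape.

### 5.1 Closed Forms in a Half-Plane

Take $a=\pi/2$. For $\rho=1$ we have $J(\log u)=|u_*^2/u^2-1|^{1/2}$. For $\rho=0$ and $u<u_*$ we have $J(\log u)=\frac2\pi\operatorname{arcosh}(u_*/u)$. This gives Table 1. Its last entry follows by integration by parts from the classical formula $\int_0^\infty\{(1+y^2)\cosh(\pi y/2)\}^{-1}dy=\log2$.

Table 1: Asymptotic efficiency of the KME for $a=\pi/2$.

| Lifetime law | $u_*$ | $\mathcal E(u)$ for $u<u_*$ | MISE efficiency when $H=S$ |
|---|---|---|---|
| Exponential, gamma | $2/\pi$ | $\frac2\pi\arccos\frac{\pi u}2$ | $4/\pi^2\approx.405$ |
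| Lognormal | $1/2$ | $\frac2\pi\arctan\left(\frac2\pi\operatorname{arcosh}\frac1{2u}\right)$ | $(\log2)/\pi\approx.221$ |

For $\rho=1$ and $u>u_*$,

$$U(\log u)=u-1-\sqrt{u^2-u_*^2}+u_*\arccos(u_*/u).$$

The maximum in Theorem 2(c) occurs where $J=2q-1$, so $\gamma=\frac2\pi\arcsin(2q-1)-(2q-1)$. This yields the rate quoted in the Introduction. With 75% censoring, the MISE improves from $n^{-1/2+o(1)}$ to $n^{-2/3+o(1)}$.

### 5.2 The Design of Berg and Suaray

In [4], $H=S$ is lognormal with parameters 4 and .6. Theorem 2(b) gives

$$\mathrm{MISE}(\hat S_n)\sim\frac{\exp(4+.6\sqrt{\log n})}{2n}.$$

No estimator has MISE of order $1/n$ uniformly on $\mathcal N_n$. Smoothing nevertheless reduces the risk to a limiting fraction below $4^{-a/\pi}$, and any $a$ may be used for this law.

These conclusions concern $\tilde S_n$; we do not analyze the particular estimator of [4]. They are asymptotic in $\kappa=O(\log n)$, so we make no claim for small samples. We also do not address the choice of $a$ from the data.

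## A Proofs of Theorems 1–3

Positive constants $c,C$ may change from line to line. *Negligible* means $O(n^{-k})$ for every $k$. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions [5].

Put $t_n=\log x_n$. We have $\ell\sim(1+\theta)\Lambda(x_n)$, $m(t)/\Lambda(e^t)\to\rho$ and $\log\Lambda(e^t)=(\rho+o(1))t$. Also $t_n=O(\kappa)$ by (S1). Hence

$$\log\ell=o(\kappa),\qquad\kappa=O(\ell),\qquad t_n\ge c\log\ell. \tag{A.1}$$

In particular $\ell^Ce^{-c\kappa}\to0$. Since $m\to\infty$, Potter's bounds give, as $x\to\infty$,

$$V(x):=\int_0^x\frac{d\Lambda}G\sim\frac1{(1+\theta)G(x)},\qquad\int_x^\infty G=o(xG(x)),\qquad\int_x^\infty S^2=o(xS(x)^2). \tag{A.2}$$

We now use the variable $s=t-t_n$, shifting $m,R,N,I,\mathcal D$ accordingly. Put

$$s_0=t_0-t_n,\qquad p(s)=nG(x_ne^s),\qquad\nu(s)=\frac1{(1+\theta)p(s)},\qquad\phi_n(z)=\frac{1+\theta}{2\kappa}\int_0^zm.$$

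By (S1), (S2) and Vitali's theorem, $\phi_n\to\phi$ locally uniformly on $\Sigma=\{|\operatorname{Im}z|<a\}$. Moreover,

$$p(s)e^{2\kappa\phi_n(s)}\to e^{(1-r)s}\text{ locally uniformly},\qquad\log p(s)\le C_\epsilon\kappa e^{\epsilon|s|}\quad(s\ge s_0,\ \epsilon>0). \tag{A.3}$$

In upper bounds the true law is an arbitrary sequence from $\mathcal N_n$. There $S,G,m,p$ refer to that law, while $x_n,\kappa,\phi_n$ stay as defined. The first four change only by factors $1+O(1/\ell)$, so the relations above persist.

Let $\mathcal G_n$ be the event that

$$n|G_{i,n}(x)-G_i(x)|\le\ell\{\sqrt{nG_i(x)}+\ell\}\quad\text{for all }x\text{ and }i=0,1.$$

Its complement has negligible probability, by monotonicity and Bernstein's inequality at the points where $nG_i$ is an integer. On $\mathcal G_n$, $\log Z_{(n-\lceil\ell^3\rceil)}=t_n-o(1)$, so $b=T-t_n$ takes one of two nonrandom values in $[0,2]$. For either value, $I=[b-A,b]$, and (S2) and (A.1) give

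$$m\in\mathcal B,\qquad\sup_{\mathcal D}|m|\le\ell(\log\ell)^C,\qquad\ell^{-2}\|m\|\to0. \tag{A.4}$$

**Lemma A.1.** *For all $x$, $E(\hat S_n(x)/S(x)-1)^2\le3/(nG(x))$. Uniformly where $nG(x)\ge\ell^3$, this expectation is $(1+o(1))V(x)/n$ plus a negligible term. Also*

$$E\int_{x_n}^\infty(\hat S_n-S)^2dx=o(x_nS(x_n)^2).$$

*Proof.* Let $k_x=\#\{i:Z_i>x\}$. When $k_x=k\ge1$, deaths occur at rate $k\,d\Lambda$ and multiply $\hat S_n^2/(k_x+1)$ by $(1-1/k)(1-1/k^2)\le1-1/k$. Censorings occur at rate $-k\,d\log H$ and multiply it by at most $1+1/k$. Gronwall's inequality gives

$$E\frac{\hat S_n(x)^2}{k_x+1}\le\frac{S(x)}{(n+1)H(x)}.$$

By Gill's identity [10], $\hat S_n/S-1$ agrees before $Z_{(n)}$ with a martingale $W$ satisfying $|W|\le1/S$ and

$$EW(x)^2=\int_0^xE\Big[\frac{\hat S_n(y)^2}{S(y)^2}\frac{1_{[k_y>0]}}{k_y}\Big]d\Lambda(y)\le\frac{2V(x)}n.$$

Since $V\le1/G$ and $(1-G)^n\le1/(nG)$, the first claim follows. The second follows from the same identity: in that range $E(\hat S_n/S)^2\to1$, and $k_y/(nG(y))\to1$ on $\mathcal G_n$.

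Finally, conditioning on the past at $x_n$,

$$E\int_{x_n}^\infty\hat S_n^2\le E\Big[\hat S_n(x_n)^2\int_{x_n}^\infty\min\Big\{1,k_{x_n}\frac{G(x)}{G(x_n)}\Big\}dx\Big].$$

The event $k_{x_n}>\ell^3$ contributes negligibly. Off it, the inner integral is $o(x_n)$, as is seen by splitting at $x_ne^\epsilon$ and using (A.1)–(A.3). The first claim and (A.2) finish the proof. □

The next lemma identifies $U$ as the solution of an obstacle problem. Put $\omega(s)=1_{[s<s_*]}e^{\rho s}J(s)$.

**Lemma A.2.** *The function $U$ extends continuously to $\bar\Sigma$, with $U(\bar z)=U(z)$ and $|U(z)|\le C(1+|z|)^2$. The extension is zero on $\partial\Sigma$, negative and subharmonic in $\Sigma$, and harmonic off $(-\infty,s_*]$. It is $C^1$ up to the real axis from above, with upward derivative $\omega$ there. On the real axis it is increasing and at most $\phi$.*

*Proof.* For $0\le\operatorname{Im}z\le a$ put $w=e^{\pi(z-s_*)/a}$ and

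$$f(z)=\frac{u_*^\rho}{c_\alpha}\int_0^1\frac{\tau^{\alpha-1/2}}{\sqrt{w-\tau}}\,d\tau,\qquad\arg(w-\tau)\in[0,\pi].$$

This function is holomorphic inside, continuous up to both edges, $O(1+|z|)$, and exponentially decaying as $\operatorname{Re}z\to\infty$. Its real part is zero on the upper edge and positive elsewhere. Rescaling $\tau$ by $w$ gives

$$f(s)=e^{\rho s}\{1-iJ(s)\}\quad(s\le s_*),\qquad f(s)=e^{\rho s}\{1-J(s)\}\quad(s\ge s_*).$$

Define the extension as $-\operatorname{Re}\int_0^\infty f(z+y)\,dy$, reflected evenly across the real axis. Its gradient is $(\operatorname{Re}f,-\operatorname{Im}f)$ above the axis, and $\omega\ge0$ makes the reflection subharmonic.

It remains to check that the extension equals $\phi$ at $s_*$. By Fubini's theorem,

$$\int_{s_*}^\infty f=\frac{2au_*^\rho}{\pi c_\alpha}\int_0^1\tau^{\alpha-1}\arcsin\sqrt\tau\,d\tau.$$

The last integral is $(\pi-c_\alpha)/(2\alpha)$ for $\alpha>0$ and $\pi\log2$ for $\alpha=0$. In both cases the definition of $u_*$ makes the right side $-\phi(s_*)$. □

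We need a local rescaling. Given $s_n\to s<0$ and a function $g$ on $(s_0,\infty)$, extended by zero, put

$$\mathcal Jg(y)=\kappa^{-1/2}\big(g\sqrt{p/m}\big)(s_n+y/\kappa),\qquad k_n=\nu(s_n)^{-1/2}\mathcal J\big(1_{(s_0,s_n)}m/p\big).$$

Then

$$\|\mathcal Jg\|_2^2=\int g^2p/m,\qquad\int_{s_0}^{s_n}g=\nu(s_n)^{1/2}\langle\mathcal Jg,k_n\rangle_2. \tag{A.5}$$

By (A.3), $k_n(y)\to k(y)=\sqrt{2\phi'(s)}\,e^{\phi'(s)y}1_{[y<0]}$ pointwise. By (A.2), $\|k_n\|_2\to1=\|k\|_2$, so the convergence holds in $L^2$. If $P$ is the projection on frequencies in $[-\omega(s),\omega(s)]$, then

$$\|Pk\|_2^2=\frac1\pi\int_{-\omega(s)}^{\omega(s)}\frac{\phi'(s)\,d\xi}{\phi'(s)^2+\xi^2}=\mathcal E(e^s). \tag{A.6}$$

Also, for fixed $\eta>0$ and $|y|\le\eta\kappa$,

$$\mathcal Jg(y)=c_nj_n(y)\,(ge^{-\kappa\phi_n})(s_n+y/\kappa). \tag{A.7}$$

Here $c_n\asymp1/\kappa$, and $j_n$ is bounded away from zero and infinity and tends to one pointwise.

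Fix one of the two values of $b$, and put $Q(g)=\int_Ig^2p/m+\ell^{-4}\|g\|^2$ on $\mathcal B$. We write $Q(\cdot,\cdot)$ for its inner product.

**Lemma A.3.** *The following hold, with (a) and (b) uniform over $Q(g)\le1$.*

*(a) $(|g|+|g'|)\sqrt p\le\ell^C$ on $I$.*

*(b) $|g|\le e^{\kappa U+o(\kappa)}$ on compact subsets of $\Sigma$. For fixed $B$, $|g|+|g'|\le e^{-c\kappa}$ on $[b-A,B]$.*

*(c) If $Q(g_n)$ is bounded, every weak limit point $F$ of $\mathcal J(g_n1_I)$ satisfies $PF=F$.*

*Proof.* (a) Since $\|g\|\le\ell^2$, we have $|g|\le C\ell^2$ at any fixed distance from $\partial\mathcal D$. On a subinterval of $I$ of length $\ell^{-2}$, a Taylor polynomial of degree $\lceil\ell\rceil$ therefore approximates $g$, with its derivative, within $1/n$. On that interval $p\le n$ varies by a bounded factor, and $\int g^2p\le\ell^2$. For a polynomial $\Pi$ of degree $d$ on an interval of length $h$,

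$$\sup|\Pi|\le(d+1)h^{-1/2}\|\Pi\|_2,\qquad\sup|\Pi'|\le2d^2h^{-1}\sup|\Pi|.$$

These inequalities prove (a).

(b) The function $\kappa^{-1}\log|g|-U$ is subharmonic on the rectangle $\{|\operatorname{Re}z|<B,\ |\operatorname{Im}z|<a-\epsilon\}$ slit along $(-B,s_*]$. It is at most $o(1)$ on the slit, by (a), and at most $-U+o(1)$ on the outer boundary. On the horizontal sides $U\to0$ as $\epsilon\to0$. On the vertical sides $|U|\le CB^2$, and their harmonic measure from a fixed compact set is $O(e^{-cB})$. Apply the maximum principle and let $n\to\infty$, $\epsilon\to0$ and $B\to\infty$ in turn. This proves the first assertion. The second follows from (a) for $s\le-1$, and from $U<0$ and Cauchy's estimate elsewhere.

(c) Given $\epsilon>0$, Lemma A.2 provides a small $\eta>0$ such that

$$U(s_n+z)-\operatorname{Re}\phi(s_n+z)\le(\omega(s)+\epsilon)\operatorname{Im}z\qquad(|z|\le2\eta,\ \operatorname{Im}z\ge0)$$

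for large $n$. Multiplying $\mathcal J(g_n1_I)$ by $1_{[|y|\le\eta\kappa]}e^{-y^2/\kappa}/j_n(y)$ does not change its weak limit points. By (A.7), the product has Fourier transform

$$c_n\kappa\int_{-\eta}^\eta(g_ne^{-\kappa\phi_n})(s_n+z)\,e^{\kappa(i\xi z-z^2)}dz.$$

For $\xi\ge\omega(s)+2\epsilon$ and $z=x+iy$, part (b) bounds the integrand by $\exp\{\kappa(-\epsilon y-x^2+y^2+o(1))\}$. Move the contour to the other three sides of the rectangle of height $\min(\epsilon,\eta)/2$. The transform is then seen to tend to zero uniformly in such $\xi$. Negative frequencies follow by conjugation, and $\epsilon$ is arbitrary. □

We next construct functions attaining these bounds. Call $g$ *admissible* if it is holomorphic on $\Sigma$, real on the real axis, and

$$\sup_\Sigma|g|+\int|g|\le\ell^{-6},\qquad\int_{s_0}^\infty g^2p/m\le1.$$

**Lemma A.4.** *(a) Let $s_n\to s<s_*$. Let $\chi$ be real, with $\|\chi\|_2<1$ and Fourier transform in $C_c^\infty(-\omega(s),\omega(s))$. For large $n$ there are admissible $g_n$ with $\mathcal Jg_n\to\chi$ in $L^2$.*

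*(b) For real $s$, $\delta>0$ and large $n$, there are admissible $g_n$ with $\int_{s_0}^sg_n\ge e^{\kappa(U(s)-\delta)}$.*

*Proof.* Let $U_1,\omega_1,\Sigma_1$ correspond to an angle $a_1>a$. The explicit formulas are continuous in $a$. We may therefore assume in (a) that the spectrum of $\chi$ lies in $[-\omega_0,\omega_0]$ with $\omega_0<\omega_1(s)$, and in (b) that $U_1(s)>U(s)-\delta/2$.

Put $\beta=\pi/(4a_1)$. Call a sequence $h_n$ *small* if, for some $c>0$ and $a_2\in(a,a_1)$, it eventually satisfies

$$|h_n|\le e^{\kappa(U_1-c)}\text{ on each compact subset of }\Sigma_1,\qquad|h_n(z)|\le\exp(-c\kappa e^{\beta|\operatorname{Re}z|})\text{ for }|\operatorname{Im}z|\le a_2.$$

For such a sequence, $\sup_\Sigma|h_n|$, $\int|h_n|$ and $\int_{s_0}^\infty|h_n|^2p/m$ are $O(e^{-c\kappa})$. For the last integral, use $U_1\le\phi$ on a large compact interval and the second bound of (A.3) outside it. Smallness is preserved by sums, multiplication by $z-s$, and differentiation of holomorphic functions.

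*Claim.* If $f_n$ is smooth, supported in a fixed compact subset of $\Sigma_1$, and $|f_n|\le e^{\kappa(U_1-c_0)}$ with $c_0>0$, then $\bar\partial\varrho_n=f_n$ has a small solution.

Hörmander's theorem [15, Theorem 4.4.2] states that for any subharmonic $\varphi$ on a planar domain there is a solution with

$$\iint|\varrho_n|^2e^{-\varphi}(1+|z|^2)^{-2}\le\iint|f_n|^2e^{-\varphi}.$$

Take $\varphi=2\kappa(U_1-\epsilon\operatorname{Re}\cosh\beta z)$, noting that $\operatorname{Re}\cosh\beta z\ge e^{\beta|\operatorname{Re}z|}/3$ on $\Sigma_1$. For small $\epsilon$ the right side is $O(e^{-c_0\kappa})$. The Cauchy–Pompeiu formula gives

$$|\varrho_n(z)|\le C\big(\|\varrho_n\|_{L^2(D)}+\sup\nolimits_D|f_n|\big)$$

for a disc $D$ about $z$, with $C$ depending only on its radius. A small radius and the continuity of $U_1$ yield the first smallness bound, and $U_1<0$ yields the second. This proves the claim.

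Let $\zeta$ be a smooth radial cutoff about $s$, equal to one for $|z-s|\le\eta$ and zero for $|z-s|\ge2\eta$. Functions below are made real on the axis by averaging $h(z)$ with $\overline{h(\bar z)}$.

For (a), put

$$W_n(z)=c_n^{-1}\chi(\kappa(z-s_n))\exp\{\kappa\phi_n(z)-\kappa(z-s_n)^2\}.$$

We have $|\chi(z)|\le Ce^{\omega_0|\operatorname{Im}z|}$. Near $s$, also $U_1\ge\operatorname{Re}\phi+(\omega_0+\epsilon)|\operatorname{Im}z|$ for some $\epsilon>0$. Thus, for small $\eta$,

$$|W_n(z)|\le\exp\{\kappa(U_1(z)-|z-s|^2+o(1))\}\qquad(|z-s|\le2\eta).$$

The claim applies to $f_n=W_n\bar\partial\zeta$. The function $g_n=\zeta W_n-\varrho_n$ is holomorphic, and its supremum and integral norms are $O(e^{-c\kappa})$. By (A.7), $\mathcal Jg_n\to\chi$, so $g_n$ is admissible.

For (b), put $d_n=e^{\kappa(U_1(s)-\delta/4)}$. For small $\eta$ the sequence $d_n\zeta$ is small, and the claim applies to $f_n=d_n\bar\partial\zeta/(z-s)$. Then $h_n=d_n\zeta-(z-s)\varrho_n$ is holomorphic and small, with $h_n(s)=d_n$. Since $s_0\to-\infty$, $h_n(s_0)=o(d_n)$. Take $g_n=h_n'$. □

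Let $\psi_s\in\mathcal B$ be defined by $Q(\psi_s,g)=\int_{b-A}^sg$ for all $g$. Put $\sigma^2(s)=Q(\psi_s)$, which is the maximum of $(\int_{b-A}^sg)^2$ over $Q(g)\le1$.

**Lemma A.5.** *We have $\sigma^2\le C\nu$ on $[b-A,0]$, and $\sigma\le e^{\kappa U+o(\kappa)}$ on compact intervals. For fixed $s_n=s<0$,*

$$F_n:=\nu(s)^{-1/2}\mathcal J(\psi_s1_I)\to Pk\quad\text{in }L^2.$$

*Proof.* The first bound follows from the Cauchy–Schwarz inequality and (A.2). The second follows from Lemma A.3(a), (b) and the monotonicity of $p$ and $U$.

By (A.5),

$$\|F_n\|_2^2\le\sigma^2(s)/\nu(s)=\langle F_n,k_n\rangle_2.$$

Any weak limit point $F$ satisfies $PF=F$ by Lemma A.3(c). If $s\ge s_*$, this means $F=0=Pk$. Otherwise, insert the functions of Lemma A.4(a) into the equation defining $\psi_s$. Their norms $\|g_n\|$ tend to zero, so $\langle F,\chi\rangle_2=\langle k,\chi\rangle_2$ for all such $\chi$. Again $F=Pk$. The display now gives $\limsup\|F_n\|_2^2\le\|Pk\|_2^2$, so the convergence is strong. □

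**Lemma A.6.** *The estimator $\tilde S_n$ satisfies:*

*(a) $\mathrm{MSE}(\tilde S_n,x)\le Cv_n(x)$ for $x\le x_n$;*

*(b) $\mathrm{MSE}(\tilde S_n,x_ne^s)\le S(x_ne^s)^2e^{2\kappa U(s)+o(\kappa)}$, locally uniformly in $s$;*

*(c) $\mathrm{MSE}(\tilde S_n,ux_n)\le(\mathcal E(u)+o(1))v_n(ux_n)$ for fixed $u\in(0,1)$;*

*(d) $E\int_{x_ne^B}^\infty(\tilde S_n-S)^2dx\le x_nS(x_ne^B)^2e^{o(\kappa)}$ for fixed $B>0$.*

*Proof.* The complement of $\mathcal G_n$ contributes negligibly, because $0\le\tilde S_n\le1$, $\tilde S_n$ vanishes after $e^{A+2}Z_{(n)}$, and $EZ_{(n)}^2\le Cn$. We work on $\mathcal G_n$, separately for the two values of $b$.

Let $dM=dN-Rm\,ds$. The definition of $\mathcal G_n$ gives $|M((s,b])|\le\ell^C(\sqrt{p(s)}+1)$ on $I$. Integration by parts yields

$$\Big|\int_Ih\,dM\Big|\le\ell^C\sup_I(|h|+|h'|)(\sqrt p+1). \tag{A.8}$$

By Lemma A.3(a), (b), it follows that for all $g\in\mathcal B$

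$$\Big|\int_Ig\,dM\Big|\le\ell^CQ(g)^{1/2},\qquad\int_Ig^2|R-p|\le e^{-c\kappa}Q(g). \tag{A.9}$$

The error $D=\mathrm{Fit}(w)-m$ satisfies

$$\int_IDg\,wR+\ell^{-4}\langle D,g\rangle=\int_Igw\,dM-\ell^{-4}\langle m,g\rangle, \tag{A.10}$$

and the last term is $o(1)Q(g)^{1/2}$ by (A.4). Take $w=1$ and $g=D$. Since $m\ge1$, (A.9) gives $Q(\bar m-m)\le\ell^C$. By Lemma A.3(b), the second weight and its derivative are therefore within $e^{-c\kappa}$ of $1/m$ and its derivative on $I$.

With that weight, the bilinear form in (A.10) differs from $Q$ by $O(e^{-c\kappa})$ in $Q$-operator norm. By (A.8), the right side equals $\xi(g)+o(1)Q(g)^{1/2}$, where

$$\xi(g)=\int_I(g/m)\,dM,\qquad|\xi(g)|\le\ell^CQ(g)^{1/2}.$$

Thus $Q(\tilde m-m)\le\ell^C$. For fixed $B$, it follows that $|\tilde m-m|\le e^{-c\kappa}$ and $\tilde m>0$ on $[b-A,B]$. Taking $g=\psi_s$ gives, uniformly on that interval,

$$\int_{b-A}^s(\tilde m-m)=\xi(\psi_s)+o(\sigma(s)).$$

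The left side tends to zero. If $W_0$ is the relative error of the KME at $x_ne^{b-A}$, then at $x=x_ne^s$

$$|\tilde S_n(x)/S(x)-1|\le2|W_0|+(1+o(1))|\xi(\psi_s)|+o(\sigma(s)). \tag{A.11}$$

For nonrandom $b$, Lemma A.1 gives $EW_0^2\le3/p(b-A)$. The martingale isometry gives $E\xi(\psi_s)^2=\int_I\psi_s^2p/m\le\sigma^2(s)$. Summing over the two values of $b$ and using Lemmas A.1 and A.5 proves (a) and (b).

For (c), $EW_0^2=o(\nu(s))$, and $E\xi(\psi_s)^2/\nu(s)\to\mathcal E(e^s)$ by Lemma A.5 and (A.6). The limit of $F_n$ is the same for both values of $b$. The two versions of $\xi(\psi_s)$ thus differ by $o(\nu(s)^{1/2})$ in mean square norm, and the random choice between them has no effect.

For (d), use (b), (A.2), the monotonicity of $\tilde S_n$, and its vanishing after $x_ne^{A+2}$. □

**Lemma A.7.** *Let finitely many $g_j$ satisfy $\int g_j^2p/m\le1$. Suppose that $\sum\vartheta_jg_j$ defines a member of $\mathcal N_n$ whenever all $|\vartheta_j|\le\ell$. There is a prior on $\mathcal N_n$ under which, for all $s$ simultaneously, every estimator has Bayes mean squared error at $x_ne^s$ at least*

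$$(1-o(1))\,S(x_ne^s)^2\max_j\Big(\int_{-\infty}^sg_j\Big)^2,$$

*with $o(1)$ uniform in $s$.*

*Proof.* Give the $\vartheta_j$ independent densities $\ell^{-1}\cos^2(\pi\vartheta/2\ell)$ on $[-\ell,\ell]$, with Fisher information $\pi^2/\ell^2$. Condition on all coordinates but the $j$th. The van Trees inequality [11] bounds the Bayes risk below by the squared mean derivative of the target, divided by the sum of the mean sample information and the prior information. Here the derivative is $-(1+o(1))S\int_{-\infty}^sg_j$, and the sample information is $(1+o(1))\int g_j^2p/m$. □

The lemma applies to any collection of at most $\ell^3$ admissible functions, each set to zero before $s_0$.

*Proof.* (**Theorem 1**) The risk of the KME is given by Lemma A.1 and (A.2). The upper bounds are Lemma A.6(b), (c). For the lower bounds, apply Lemma A.7 to one function from Lemma A.4. In part (a), use (A.5) and the fact that the supremum of $\langle\chi,k\rangle_2^2$ is $\|Pk\|_2^2=\mathcal E(u)$. □

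*Proof.* (**Theorem 2**) Locally uniformly in $s$,

$$S(x_ne^s)^2=S(x_n)^2\exp\{-4\kappa(1-q)\phi(s)+o(\kappa)\}. \tag{A.12}$$

By Lemmas A.1 and A.6(b), (d), times after $x_n$ contribute $o(x_nS(x_n)^2)$ to the MISE of either estimator.

(a) Here $S^2/G=S/H$ is integrable, and $nx_nS(x_n)^2=x_nS(x_n)/H(x_n)\to0$. At a fixed time the two estimators eventually agree on $\mathcal G_n$. By dominated convergence, both risks multiplied by $n$ tend to $\int S^2V\,dx$.

For the lower bound, return to unshifted log-time. Consider functions $h$ that are bounded multiples of $m$ up to $t_0$, and polynomials times $e^{-t^2}$ afterwards. They are dense in $L^2(G(e^t)m(t)^{-1}dt)$ on $\{m>0\}$. Over the unit ball of that space, the supremum of $(\int_{-\infty}^{\log x}h)^2$ is $V(x)$. Apply Lemma A.7 to $n^{-1/2}h_j$ for finitely many terms of a dense sequence in the ball. Letting the number of terms increase gives $\liminf n\,\mathrm{MISE}^*\ge\int S^2V\,dx$.

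(b) Now $v_n=1/(2nL)$, and Karamata's theorem gives $\int_0^{x_n}v_n\sim x_nS(x_n)^2/(2r)$. The probability densities on $(0,1)$ proportional to $v_n(ux_n)$ converge to $ru^{r-1}$, and do so in $L^1$ by Scheffé's lemma. Lemmas A.1 and A.6(a), (c) give the risk of the KME and the upper bound.

For the lower bound, place a grid of mesh $\kappa^{-2}$ in $[-B,0]$. It has fewer than $\ell^3$ points. At each point choose an admissible function whose integral up to that point is within a factor $1-1/n$ of the supremum.

Fix $s\in(-B,s_*)$, with nearest grid point $s_n$. By Lemma A.4(a), the squared integral of the chosen function up to $s_n$ is at least $(\mathcal E(e^s)-o(1))\nu(s)$. Moving the endpoint to $s$ changes the integral by at most $|\int_{s_n}^sm/p|^{1/2}=o(\nu(s)^{1/2})$. Lemma A.7 supplies one prior for all $s$. Integrate, apply Fatou's lemma, and let $B\to\infty$.

(c) For $\theta>1$, Potter's bounds give $\int_0^xv_n\le Cxv_n(x)$ for large $x$. Hence $\mathrm{MISE}(\hat S_n)\le Cx_nS(x_n)^2$. By Lemma A.1, the range $s\in[-2\epsilon,-\epsilon]$ contributes at least $x_nS(x_n)^2e^{-C\epsilon\kappa}$. This proves the first assertion.

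The function $U-2(1-q)\phi$ increases up to $s_*$ and tends to $-\infty$ at $+\infty$. It is negative everywhere, since $U\le\phi<0$ for $s<0$ and $U<0\le\phi$ for $s\ge0$. Its maximum $\gamma$ is therefore attained, at some $s_1$, and is negative.

The upper bound follows from (A.12) and Lemma A.6. Use part (a) of that lemma for $s\le s_*$, part (b) on $[s_*,B]$, and part (d) beyond a large $B$.

For the lower bound, take $g_n$ from Lemma A.4(b) at $s_1$. Since $Q(g_n)\le2$, Lemma A.3(b) shows that

$$\int_{s_0}^sg_n\ge\tfrac12e^{\kappa(U(s_1)-\delta)}\qquad\text{for }|s-s_1|\le e^{-2\delta\kappa}.$$

Lemma A.7 and (A.12) give $\mathrm{MISE}^*\ge x_nS(x_n)^2e^{\kappa(2\gamma-4\delta+o(1))}$. Let $\delta\to0$. Finally, $x_nS(x_n)^2=n^{-2(1-q)+o(1)}$, and $2\kappa\sim\rho\log n$ when $\rho>0$. □

*Proof.* (**Theorem 3**) Lemmas A.1 and A.7 do not use holomorphy of the perturbations. For $s_n\to s<0$ and $\chi_0\in C_c^\infty(\mathbb R)$, put

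$$g_n(y)=\{\kappa m(s_n)/p(s_n)\}^{1/2}\chi_0(\kappa(y-s_n)).$$

This function and its first $d$ derivatives are $O(e^{-c\kappa})$. Also $\mathcal Jg_n(y)\to\chi_0(y)e^{-\phi'(s)y}$ in $L^2$, and such limits are dense in $L^2$. The lower bound arguments for Theorems 1(a) and 2(b) therefore apply with $P$ the identity and $\mathcal E\equiv1$ on $(0,1)$. The argument for Theorem 2(a) is unchanged.

In case (c), one such function gives Bayes risk at least $cv_n$ on a log-time interval of length $\kappa^{-2}$ about $s$. Thus

$$\mathrm{MISE}^*\ge x_nS(x_n)^2\exp\{2\kappa(2q-1)\phi(s)+o(\kappa)\}.$$

Letting $s\uparrow0$ completes the proof. □
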